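\documentclass[11pt]{article}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Stable Matchings That Saturate for Almost All Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a counterpart of Hall's theorem for stable matchings under independent, uniformly random preferences, valid for every bipartite graph. A matrix scaling of the graph gives each applicant $x$ a margin $\lambda_x$. The probability that some applicant stays unmatched is at most $C\sum_x e^{-\lambda_x/C}$. If each edge is independently unacceptable with a fixed probability in $(0,1)$, it is also at least $\frac18\min\{1,\sum_x e^{-C\lambda_x}\}$. The two bounds use the margins with the supply of positions lowered and raised by an arbitrarily small fixed fraction, and $C$ does not depend on the graph. Up to such a change in supply, an applicant is matched for almost all preferences if and only if almost all matchings cover it.
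\end{abstract}

\section{Introduction}

Let $G$ be a finite bipartite graph with a set $X$ of \emph{applicants} on one side and a set $Y$ of \emph{positions} on the other. A matching is \emph{$X$-saturating} if it covers every applicant. By \citet{hall}, such a matching exists exactly when each $S\subseteq X$ has a neighborhood $N(S)$ of size at least $|S|$.

Once the vertices rank their neighbors, a matching is \emph{stable} if no two adjacent vertices both prefer each other to their present situation. \citet{gs} show that a stable matching exists, and \citet{mw} show that all stable matchings cover the same vertices. So the graph and the preferences decide who is matched, and the choice of stable mechanism has no effect on this.

\citet{maaz} asks which graphs make the stable matchings $X$-saturating for all preferences. The answer is very restrictive: each applicant $x$ needs a nonempty $T\subseteq N(x)$ with $|N(T)|\le |T|$.\footnote{Every maximal matching is stable for some preferences. So $x$ can be left unmatched exactly when $N(x)$ can be matched into $X-x$, and Hall's theorem gives the condition, which goes back to \citet{lpp}. The condition in Theorem 1 of the November 2020 version of \citet{maaz} is sufficient but not necessary. It fails at $x_1$ when $N(x_1)=\{y_1,y_2,y_3\}$, $N(x_2)=\{y_1,y_2\}$, $N(x_3)=\{y_3,y_4\}$ and $N(x_4)=\{y_3,y_5\}$, although all four applicants are always matched.} One bad preference instance, however unlikely, rules a graph out. A designer who wants every student in a residency has more use for a different question: which graphs are saturating for \emph{almost all} preferences?

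Earlier work on random preferences treats special graphs. \citet{knuth} and \citet{akl} study complete graphs. For random graphs, \citet{kmq}, \citet{pittel} and \citet{ps} find the degree at which saturation begins, and \citet{aasy} analyze stable matchings in sparse random interview graphs. \citet{dagsvik}, \citet{menzel} and \citet{abz} allow agents to differ, in large markets where all pairs are comparably likely to match. We know of no earlier criterion for an arbitrary graph. Hall's condition is not one. Section \ref{examples} gives graphs with large degrees and $|N(S)|\ge 2|S|$ in which a fifth of the applicants are unmatched with high probability.

We give a criterion that assumes nothing about degrees, expansion or short cycles. It assigns each applicant a \emph{margin} $\lambda_x$, computed from the graph alone. Theorem \ref{main} bounds, from both sides, the probability that a given applicant is unmatched and the probability that saturation fails. In combinatorial terms, the sufficient condition is as follows. Give the positions weights in $(0,1]$, and let each applicant split one unit among its neighbors in proportion to their weights. If no position receives more than $1-\eps$, and each applicant sees total weight at least $C(\eps)\ln|X|$, then the stable matchings are $X$-saturating with high probability. Corollary \ref{hallcor} gives a converse.

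The criterion has three limits. The constants in the exponents are not sharp. The exponential lower bounds need some edges or positions to be missing at random, since an applicant with a private position is otherwise always matched. Finally, the upper and lower bounds use slightly different supplies of positions. Some such slack is unavoidable for these margins, and because of it we do not recover the threshold $\ln^2 n$ of \citet{ps} for exactly balanced random graphs. For saturation of all but a vanishing fraction of $X$, Theorem \ref{near} removes the slack.

\section{Main result}

Fix $G=(X+Y,E)$ and $s,a\in(0,1]$. In the market $\M(s,a)$, each position is \emph{open} with probability $s$ and each edge is \emph{acceptable} with probability $a$. Closed positions and unacceptable edges are deleted. Each vertex $v$ gives each neighbor $z$ a uniform cost $c_v(z)\in(0,1)$, prefers lower costs, and has cost $1$ when unmatched. All these choices are independent. Thus $\M(1,1)$ is $G$ with a uniformly random preference instance. We write SM for stable matching and DA for deferred acceptance. A vertex is \emph{matched} if it is matched in one, and hence every, SM. For a function $f$ and a set $S$, we write $f(S)=\sum_{v\in S}f_v$.

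For a \emph{supply} $\sigma>0$, consider the equations
\begin{equation}\label{scale}
p_x=\frac1{1+\sigma q(N(x))}\quad(x\in X),\qquad q_y=\frac1{1+p(N(y))}\quad(y\in Y).
\end{equation}
They have the form of the large-market equations of \citet{dagsvik} and \citet{menzel}. The \emph{margin} of $x$ is
\[
\lambda_x(\sigma)=\sigma q(N(x))=1/p_x-1 .
\]
Throughout this section $0<\eps\le\frac12$, and $C$ denotes a large constant depending only on $\eps$, which may change from line to line. For the market $\M(s,a)$ we put
\[
\lambda_x^-=\lambda_x\big((1-\eps)s\big),\qquad \lambda_x^+=\lambda_x\big(s/(1-\eps)\big).
\]

\begin{lemma}\label{compare}
Equations \eqref{scale} have a unique positive solution. If positive numbers $u_x,w_y$ satisfy $u_x(1+\sigma w(N(x)))\ge1$ and $w_y(1+u(N(y)))\le1$ for all $x$ and $y$, then $p\le u$ and $q\ge w$. In particular, $q_y$ and $\lambda_x$ are nondecreasing in $\sigma$.
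\end{lemma}
\begin{proof}
Substituting the first equation into the second gives a continuous, order-preserving map of $[1/(1+|X|),1]^Y$ to itself. Its iterates from $q\equiv1$ decrease to a solution.

Take any positive solution, and suppose that $\kappa=\max_y w_y/q_y>1$. Then $u_x\ge 1/(1+\kappa\sigma q(N(x)))\ge p_x/\kappa$. Hence $w_y\le 1/(1+p(N(y))/\kappa)<\kappa q_y$ for every $y$, a contradiction. So $q\ge w$, and then $p\le u$. Taking $(u,w)$ to be a solution for the same supply gives uniqueness, and for a smaller supply gives monotonicity.
\end{proof}

For a bipartite graph $H$ with costs, let $\tau_v(H)$ be the least cost that $v$ has in any SM. This is its cost when its own side proposes in DA. The \emph{options} of $v$ are
\[
O_v(H)=\{z\in N_H(v): c_z(v)<\tau_z(H-v)\}.
\]
The first part of the next lemma is due to \citet{ght}, and the monotonicity of $\tau$ is classical \citep{gsot}. We include a short proof.

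\begin{lemma}\label{options}
We have $\tau_v(H)=\min(\{1\}\cup\{c_v(z):z\in O_v(H)\})$. Deleting another vertex on the side of $v$ can only enlarge $O_v$ and lower $\tau_v$. Deleting a vertex on the other side can only shrink $O_v$ and raise $\tau_v$.
\end{lemma}
\begin{proof}
Fix $\theta<1$, and cut from the list of $v$ all neighbors of cost above $\theta$. A matching that gives $v$ cost at most $\theta$ is stable after the cut exactly when it is stable before. So $\tau_v(H)\le\theta$ if and only if $v$ is matched after the cut.

Now run DA after the cut, with the other side proposing. Until $v$ receives a proposal it accepts, the run agrees with the one in which $v$ rejects everybody, and in that run the vertices proposing to $v$ are those of $O_v(H)$. So $v$ is matched if and only if some option has cost at most $\theta$. This proves the formula.

The other claims follow together by induction on the number of vertices. The induction hypothesis for $H-v$ says how each $\tau_z(H-v)$ moves, and hence how $O_v$ and $\tau_v$ move.
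\end{proof}

If the numbers $\tau_z(H-v)$ were independent, Lemma \ref{options} would lead to equations like \eqref{scale}. In a general graph they can be strongly correlated. We get around this by deleting a bounded group of neighbors at once, which makes the members of the group conditionally independent.

It is convenient to treat the sides alike. Let each vertex $v$ be present independently with probability $s_v\in(0,1]$, with indicator $I_v$, and let edges be acceptable with probability $a$ as before. For a vertex set $D$ and $v\notin D$, let $T_v(D)$ be $\tau_v$ in the graph of acceptable edges on $v$ and the present vertices outside $D$. It is independent of $I_v$.

\begin{lemma}\label{cavity}
Suppose that positive numbers $u_x,w_y$ satisfy
\[
u_x\Big(1+(1-\eps)\sum_{y\in N(x)}s_yw_y\Big)\ge1,\qquad
w_y\Big(1+\sum_{x\in N(y)}s_xu_x\Big)\le1
\]
for all $x\in X$ and $y\in Y$. Put $k=\lceil5/\eps\rceil$ and $F(d)=k(d+16k^4)$. Then
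\[
a\,\E T_x(D)\le F(|D|)\,u_x\qquad\text{for all $D$ and all } x\in X\setminus D.
\]
\end{lemma}
\begin{proof}
Use downward induction on $d=|D|$. The claim is trivial if $F(d)u_x\ge1$, so assume $1/u_x>F(d)$. Put $\beta=k/(k-1)$, $\delta=1/(4k^2)$, $N=N(x)\setminus D$ and $\Lambda=\sum_{y\in N}s_yw_y$. Every $w_y$ is at most $1$, so
\begin{equation}\label{Lam}
(1-\eps)\Lambda\ge \frac1{u_x}-1-d\ge\frac1{\beta u_x}.
\end{equation}
In particular $\Lambda\ge k/\delta$.

Let $A=\sum_{y\in N}I_yT_y(D+x)$, and condition on everything except the edges at $x$. By Lemma \ref{options}, for $0<\theta<1$ the probability that $T_x(D)>\theta$ is $\prod_{y\in N}(1-a\theta I_yT_y(D+x))\le e^{-a\theta A}$. Integrating,
\begin{equation}\label{inv}
a\,\E T_x(D)\le\E\min\{1,1/A\}.
\end{equation}

\emph{Step 1: one group.} For a $k$-tuple $\Gamma$ of distinct vertices of $N$, let
\[
W(\Gamma)=\frac1k\sum_{y\in\Gamma}\frac{T_y(D+x)}{w_y}.
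\]
We claim that
\begin{equation}\label{group}
\E\big[1/W(\Gamma)\bigm|\text{all of $\Gamma$ is present}\big]\le\beta F(d+k+1).
\end{equation}
Let $D'=D\cup\{x\}\cup\Gamma$. For $y\in\Gamma$, Lemma \ref{options} gives $T_y(D+x)\ge S_y$, where $S_y=T_y(D'-y)$. The $S_y$ do not depend on which members of $\Gamma$ are present. Let $K_y$ be the number of options of $y$ in the graph defining $S_y$. By the induction hypothesis,
\begin{equation}\label{Ky}
1+\E K_y=1+\sum_{z\in N(y)\setminus D'}s_z\,a\,\E T_z(D')\le \frac{F(d+k+1)}{w_y}.
\end{equation}

Condition on these $k$ option sets. They do not involve the costs $c_y(\cdot)$ for $y\in\Gamma$. So the $S_y$ are now independent, and $S_y$ is the minimum of $K_y$ uniform variables, or $1$ if $K_y=0$. Multiply $S_y$ by a new independent gamma variable of shape $K_y+1$ and scale $1$. The products $\xi_y$ are independent standard exponentials, and their conditional means given all the $S_y$ are $(1+K_y)S_y$. Write $g_y=w_y(1+K_y)$. Jensen's inequality and then Cauchy--Schwarz give, still conditionally,
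\[
\E\frac{k}{\sum_y S_y/w_y}\le\E\frac{k}{\sum_y\xi_y/g_y}
\le\E\frac{k\sum_y g_y\xi_y}{(\sum_y\xi_y)^2}=\frac1{k-1}\sum_y g_y .
\]
The last step uses symmetry and $\E[1/\sum_y\xi_y]=1/(k-1)$. Averaging and using \eqref{Ky} proves \eqref{group}.

\emph{Step 2: averaging over groups.} Let $Q=\sum_{y\in N}I_yw_y$. It has mean $\Lambda$ and variance at most $\Lambda$, so $Q<(1-\delta)\Lambda$ has probability at most $1/(\delta^2\Lambda)$. Suppose that $Q\ge(1-\delta)\Lambda$, and let $\omega(\Gamma)=\prod_{y\in\Gamma}w_y$. Summing over $k$-tuples of distinct present vertices of $N$,
\[
\sum_\Gamma\omega(\Gamma)\ge(Q-k)^k,\qquad \sum_\Gamma\omega(\Gamma)W(\Gamma)\le Q^{k-1}A.
\]
The second inequality would be an equality if repeated vertices were allowed. By Cauchy--Schwarz,
\[
\frac1A\le\frac{Q^{k-1}}{(Q-k)^{2k}}\sum_\Gamma\frac{\omega(\Gamma)}{W(\Gamma)} .
\]
The factor before the sum decreases in $Q$, so it is at most $(1-2\delta)^{-2k}\Lambda^{-k-1}\le\beta\Lambda^{-k-1}$. By \eqref{group}, the sum has unconditional expectation at most $\Lambda^k\beta F(d+k+1)$.

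Finally, $\delta^{-2}\le F(d)/k$ and $F(d+k+1)\le\beta F(d)$. So \eqref{inv} and \eqref{Lam} give
\[
a\,\E T_x(D)\le\Big(\frac1k+\beta^3\Big)\frac{F(d)}\Lambda\le\beta^4\frac{F(d)}\Lambda\le\beta^5(1-\eps)F(d)u_x .
\]
Since $\beta^{-5}\ge1-5/k\ge1-\eps$, the induction is complete.
\end{proof}

\begin{lemma}\label{means}
In $\M(s,a)$, let $K_x$ be the number of options of $x$. Then
\[
a\,\E T_x(\emptyset)\le\frac C{1+\lambda_x^-},\qquad
\E K_x=a\sum_{y\in N(x)}s\,\E T_y(\{x\})\le C\lambda_x^+ .
\]
\end{lemma}
\begin{proof}
Here $s_x=1$ and $s_y=s$. For the first bound, apply Lemma \ref{cavity} to the solution of \eqref{scale} for $\sigma=(1-\eps)s$. For the second, take the solution $(p,q)$ for $\sigma=s/(1-\eps)$. The numbers $u_y=q_y/(1-\eps)$ and $w_x=p_x$ satisfy the hypotheses of Lemma \ref{cavity} with the sides exchanged. So $a\,\E T_y(\{x\})\le F(1)q_y/(1-\eps)$, and we sum over $y$.
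\end{proof}

Lemma \ref{means} controls one applicant at a time. To match all applicants at once we need exponential bounds, and for these we follow DA as it runs. The idea is to fix in advance how long each position will be exposed to proposals. The best proposal in that period arrives at a uniform time, and whoever makes it is not displaced before the period ends.

\begin{lemma}\label{tickets}
If $s,a\ge\eps$, the probability that some applicant is unmatched in $\M(s,a)$ is at most $C\sum_x e^{-\lambda_x^-/C}$.
\end{lemma}
\begin{proof}
Put $\delta=\eps/10$ and $r=\ln(1/\delta)>1$. We may assume that every $\lambda_x^-\ge1/\delta$, as otherwise the bound exceeds $1$ for large $C$. Let $(p,q)$ solve \eqref{scale} for $\sigma=(1-\eps)s$, and define
\[
\rho_y=\frac r{q_y}\ge r,\qquad \Lambda_x=s\sum_{y\in N(x)}\frac1{\rho_y}=\frac{\lambda_x^-}{(1-\eps)r}.
\]
Since $1/\lambda_x^-\le(1+\delta)p_x$ and $p(N(y))\le1/q_y$, we have
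\begin{equation}\label{budget}
\sum_{x\in N(y)}\frac1{\Lambda_x}\le(1-9\delta)\rho_y .
\end{equation}

\emph{Step 1: the run.} Each vertex $v$ has a clock $t_v$, starting at $0$. Each open position carries an independent Poisson process of rate $1$ on $[0,\infty)$, whose points have independent uniform marks. At any moment the first applicant, in a fixed order, that no position holds is \emph{active}. While $x$ is active, $t_x$ and the clocks of all $y\in N(x)$ run at unit speed, and the other clocks stand still. Thus $t_y=\sum_{x\in N(y)}t_x$.

When $t_y$ reaches a point of $y$, the active applicant $x$ proposes to $y$, and the mark serves as $c_y(x)$. If $x$ has proposed to $y$ before, the point is ignored. Each position holds the cheapest proposal it has received. We stop as soon as every applicant is held, or some $t_x$ reaches $\delta^2/4$, or some $t_y$ reaches $(1-\delta)\rho_y$.

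By memorylessness, the run has the same law as one in which each edge $xy$ gets an independent standard exponential time in advance, and $x$ proposes to an open $y$ when $t_x$ reaches that time. Let applicants rank by these times, and call an edge acceptable if its time is at most $-\ln(1-a)$. This gives the market $\M(s,a)$. As $\delta^2/4<a$, the run is an initial part of DA in that market. It therefore suffices to bound the probability that a clock stops the run.

Let $U_x$ be the sum of $1/\rho_y$ over the positions to which $x$ proposes. In the description by edge times, $U_x$ is at most a sum of independent terms, equal to $1/\rho_y\le1$ with probability at most $s\delta^2/4$ and to $0$ otherwise. So $\E e^{U_x}\le e^{\delta^2\Lambda_x/2}$, and
\begin{equation}\label{bad1}
\Pr(U_x>\delta^2\Lambda_x)\le e^{-\delta^2\Lambda_x/2}.
\end{equation}

\emph{Step 2: tickets.} The \emph{ticket} of $y$ is its point of least mark in $[0,\rho_y]$. It exists with probability $s(1-e^{-\rho_y})\ge s(1-\delta)$. Reveal at the start everything except the locations of the tickets, and reveal each location when the clock of its position reaches it. Given the initial information, the locations are independent and uniform on the intervals $[0,\rho_y]$. The run is adapted to this filtration.

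Let $Z_y=1/(\rho_y-t_y)$ while $y$ has a ticket that its clock has not reached, and let $Z_y=0$ otherwise. While $t_y$ runs, the ticket is reached at rate $Z_y$. The drift $Z_y^2$ of $Z_y$ cancels the mean rate of its downward jump, so $Z_y$ is a martingale. Throughout the run $Z_y\le1/(\delta\rho_y)\le1/\delta$.

No two of these martingales jump together, and they are independent at the start. So $\prod_{y\in N(x)}(1-\delta^2Z_y)$ is a positive martingale with mean at most $\exp(-\delta^2(1-\delta)\Lambda_x)$. It is at least $\exp(-\delta^2Z(N(x))/(1-\delta))$. The maximal inequality gives
\begin{equation}\label{bad2}
\Pr\big(Z(N(x))\le(1-3\delta)\Lambda_x\text{ at some moment}\big)\le e^{-\delta^3\Lambda_x}.
\end{equation}

\emph{Step 3: the clocks.} Say that $x$ \emph{wins} when it makes a proposal at a ticket. It is then held until the run stops, so it wins at most once. While active, $x$ wins at rate $\sum Z_y$, summed over the neighbors to which it has not yet proposed. Let $R_x$ be the integral of this rate over the time that $x$ is active. If none of the events in \eqref{bad1} and \eqref{bad2} occurs, the rate is at least $Z(N(x))-U_x/\delta\ge(1-4\delta)\Lambda_x$, and so
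\begin{equation}\label{clock}
t_x\le\frac{R_x}{(1-4\delta)\Lambda_x}\qquad\text{for all }x.
\end{equation}

Let $J_x$ indicate that $x$ has won. For constants $\alpha_x\in[0,1)$, the process $\prod_x(1-\alpha_x)^{J_x}e^{\alpha_xR_x}$ is a bounded martingale starting at $1$. Since $J_x\le1$, at the end of the run
\begin{equation}\label{mgf}
\E\exp\Big(\sum_x\alpha_xR_x\Big)\le\prod_x\frac1{1-\alpha_x}.
\end{equation}

If \eqref{clock} holds and $t_x=\delta^2/4$, then $R_x\ge\delta^2\Lambda_x/8$. By \eqref{mgf} with a single nonzero constant $\alpha_x=\frac12$, this has probability at most $2e^{-\delta^2\Lambda_x/16}$.

If \eqref{clock} holds and $t_y=(1-\delta)\rho_y$, then $\sum_{x\in N(y)}R_x/\Lambda_x\ge(1-5\delta)\rho_y$. Let $m_y=\min_{x\in N(y)}\Lambda_x$, and take $\alpha_x=\delta m_y/\Lambda_x\le\delta$ on $N(y)$ and $\alpha_x=0$ elsewhere. By \eqref{budget}, the right side of \eqref{mgf} is at most $\exp(\delta m_y(1-8\delta)\rho_y)$. So this event has probability at most $e^{-3\delta^2m_y\rho_y}$. The sum of these bounds over the non-isolated positions is at most
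\[
\sum_x\sum_{y\in N(x)}e^{-3\delta^2\Lambda_x\rho_y}
\le\sum_x e^{-\delta^2\Lambda_x}\sum_{y\in N(x)}\frac1{\delta^2\Lambda_x\rho_y}
=\frac1{\delta^2s}\sum_xe^{-\delta^2\Lambda_x}.
\]
Adding the four kinds of failure and using $\Lambda_x\ge\lambda_x^-/r$ proves the lemma.
\end{proof}

The last lemma shows that small margins do cause failures.

\begin{lemma}\label{lower}
In $\M(s,a)$, if $\min\{s,a\}\le1-\eps$, then $x$ is unmatched with probability at least $e^{-C\lambda_x^+}$. If $a\le1-\eps$, then for every $L>1$ some applicant is unmatched with probability at least
\[
\Big(1-\frac1L\Big)^2\frac{\mu}{1+\mu},\qquad\text{where }\mu=\sum_xe^{-LC\lambda_x^+}.
\]
\end{lemma}
\begin{proof}
\emph{Case 1: $s\le1-\eps$.} Put $s'=s/(1-\eps/2)\le1$. We obtain $\M(s,a)$ from $\M(s',a)$ by closing each open position with probability $\eps/2$. By Lemma \ref{options}, $x$ is unmatched if all its $K_x$ options in $\M(s',a)$ get closed. This has probability $\E(\eps/2)^{K_x}\ge(\eps/2)^{\E K_x}$. Lemma \ref{means} with $\eps/2$, together with Lemma \ref{compare}, gives $\E K_x\le C\lambda_x^+$.

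\emph{Case 2: $a\le1-\eps$.} For $x\in D\subseteq X$, let
\[
\pi_x(D)=\prod_{y\in N(x)}\big(1-aI_yT_y(D)\big)>0 .
\]
Run DA with positions proposing. All of $D$ is unmatched exactly when no member of $D$ receives a proposal. This happens exactly when there is no acceptable edge $xy$ with $x\in D$, $y$ open and $c_y(x)<T_y(D)$. Given the market without $D$, that event has probability $\prod_{x\in D}\pi_x(D)$. On that event, deleting members of $D$ does not change the run, so $\pi_x(D)=\pi_x(\{x\})$ for $x\in D$.

Write $\pi_x=\pi_x(\{x\})$. Since $-\ln(1-z)\le z/\eps$ for $0\le z\le1-\eps$, Lemma \ref{means} gives $\E[-\ln\pi_x]\le C\lambda_x^+$. The first claim now follows from Jensen's inequality.

For the second, put $\ell_x=LC\lambda_x^+$. Let $V_x=e^{-\ell_x}/\pi_x$ if $x$ is unmatched and $\pi_x\ge e^{-\ell_x}$, and let $V_x=0$ otherwise. Then $V_x\le1$ and $\E V_x=e^{-\ell_x}\Pr(\pi_x\ge e^{-\ell_x})$. By Markov's inequality the last probability is at least $1-1/L$. For $x\ne x'$, the discussion above with $D=\{x,x'\}$ gives $\E V_xV_{x'}\le e^{-\ell_x-\ell_{x'}}$. So $V=\sum_xV_x$ has $\E V\ge(1-1/L)\mu$ and $\E V^2\le\mu+\mu^2$. The claim follows from $\Pr(V>0)\ge(\E V)^2/\E V^2$.
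\end{proof}

Together the lemmas give the criterion.

\begin{theorem}\label{main}
For every $\eps\in(0,\frac12]$ there is a $C$ such that the following hold in $\M(s,a)$, for every bipartite graph $G$, all $s,a\in[\eps,1]$ and every $x\in X$.
\begin{enumerate}
\item[(i)] $\Pr(x\text{ is unmatched})\le C/(1+\lambda_x^-)$ and $\Pr(x\text{ is matched})\le C\lambda_x^+$.
\item[(ii)] $\Pr(\text{the SMs are not $X$-saturating})\le C\sum_{z\in X}e^{-\lambda_z^-/C}$.
\item[(iii)] If $\min\{s,a\}\le1-\eps$, then $\Pr(x\text{ is unmatched})\ge e^{-C\lambda_x^+}$.
\item[(iv)] If $a\le1-\eps$, then
\[
\Pr(\text{the SMs are not $X$-saturating})\ge\tfrac18\min\Big\{1,\sum_{z\in X}e^{-C\lambda_z^+}\Big\}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
An unmatched $x$ has $T_x(\emptyset)=1$, and a matched $x$ has $K_x\ge1$. So (i) follows from Lemma \ref{means}. Part (ii) is Lemma \ref{tickets}. Parts (iii) and (iv) follow from Lemma \ref{lower} with $L=2$.
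\end{proof}

\subsection{Equivalent statements}

For a sequence of graphs, we can ask how many positions must be open for a property to hold. The slack in Theorem \ref{main} does not affect this threshold, so the bounds become exact equivalences.

An applicant is matched for all preferences exactly when all maximal matchings cover it. For almost all preferences, the right comparison is with the set of all matchings, of every size.

\begin{cor}\label{count}
Fix $a\in(0,1]$ and $s_0\in[0,1)$. For any sequence of bipartite graphs, each with a chosen applicant $x$, the following are equivalent.
\begin{enumerate}
\item[(a)] For every $s\in(s_0,1]$, $x$ is matched in $\M(s,a)$ with probability tending to $1$.
\item[(b)] For every $s\in(s_0,1]$, if each position is kept independently with probability $s$, then a uniformly random matching of the remaining graph covers $x$ with probability tending to $1$.
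\item[(c)] For every $\sigma>s_0$, $\lambda_x(\sigma)\to\infty$.
\end{enumerate}
\end{cor}
\begin{proof}
Margins are monotone in the supply. So (c) implies (a) by Theorem \ref{main}(i), and (a) implies (c) by Theorem \ref{main}(iii) with $s_0<s<\min\{\sigma,1\}$. In both cases we take $\eps$ small.

For (b), redefine $\tau_v(H)$ as the fraction of matchings of $H$ that miss $v$. Counting matchings by the partner of $v$ gives the recursion used by \citet{godsil} and \citet{kk},
\[
\tau_v(H)=\Big(1+\sum_{z\in N_H(v)}\tau_z(H-v)\Big)^{-1}.
\]
It yields the same monotonicity of $\tau$ as in Lemma \ref{options}, by the same induction. The proof of Lemma \ref{cavity} then applies with $a=1$. Inequality \eqref{inv} is immediate. In Step 1, $S_y=1/(1+K_y)$ with $K_y=\sum_{z\in N(y)\setminus D'}I_zT_z(D')$, so \eqref{Ky} still holds, and $k/\sum_y(S_y/w_y)\le\frac1k\sum_yg_y$ because a harmonic mean is at most an arithmetic mean. Step 2 is unchanged.

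As in Lemma \ref{means}, we get $\E T_x(\emptyset)\le C/(1+\lambda_x^-)$ and $\E[1/T_x(\emptyset)]\le1+C\lambda_x^+$. So the probability that $x$ is uncovered lies between $1/(1+C\lambda_x^+)$ and $C/(1+\lambda_x^-)$. Hence (b) is equivalent to (c).
\end{proof}

The criterion can also be checked without solving \eqref{scale}. Suppose that no applicant is isolated. Call weights $w\in(0,1]^Y$ \emph{$\sigma$-balanced} if
\begin{equation}\label{balanced}
\sum_{x\in N(y)}\frac{w_y}{w(N(x))}\le\sigma\qquad\text{for all }y\in Y.
\end{equation}
This is proportional allocation in the sense of \citet{azm}. Summing \eqref{balanced} over $N(S)$ gives $|S|\le\sigma|N(S)|$, so $1$-balanced weights certify Hall's condition. Stability needs, in addition, that the totals $w(N(x))$ be large.

\begin{lemma}\label{weights}
If $w$ is $\sigma$-balanced and $\sigma'>\sigma$, then $\lambda_x(\sigma')\ge(\sigma'-\sigma)w(N(x))$ for all $x$. Conversely, if $\lambda_x(\sigma)\ge L>0$ for all $x$, then there are $(1+1/L)\sigma$-balanced weights with $w(N(x))=\lambda_x(\sigma)/\sigma$.
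\end{lemma}
\begin{proof}
For the first claim, apply Lemma \ref{compare} with supply $\sigma'$ to $w'=(1-\sigma/\sigma')w$ and $u_x=1/(\sigma'w'(N(x)))$. For the second, take $w=q$, and use $1/\lambda_x\le(1+1/L)p_x$ and $q_y\,p(N(y))\le1$.
\end{proof}

\begin{cor}\label{hallcor}
Fix $a\in(0,1]$ and $s_0\in[0,1)$. For any sequence of bipartite graphs with no isolated applicant and $n=|X|\to\infty$, the following are equivalent.
\begin{enumerate}
\item[(a)] For every $s\in(s_0,1]$, the SMs of $\M(s,a)$ fail to be $X$-saturating with probability at most $n^{-\omega(1)}$.
\item[(b)] For every $\sigma>s_0$, all graphs far enough along the sequence have $\sigma$-balanced weights, with $\min_xw(N(x))/\ln n\to\infty$.
\end{enumerate}
\end{cor}
\begin{proof}
Both say that $\min_x\lambda_x(\sigma)/\ln n\to\infty$ for every $\sigma>s_0$. For (a) this follows from Theorem \ref{main}(ii) and (iii), and for (b) from Lemma \ref{weights}.
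\end{proof}

\section{Applications}

\subsection{Demonstrative examples}\label{examples}

Suppose first that $\sum_{x\in N(y)}1/\deg(x)\le1-\eps$ for every position $y$, and that no applicant is isolated. Then $w\equiv1$ is $(1-\eps)$-balanced, so $\lambda_x(1-\eps/2)\ge\eps\deg(x)/2$. By Theorem \ref{main}(ii), $\M(1,1)$ is saturated with probability at least $1-C\sum_xe^{-\deg(x)/C}$. In particular, \emph{every} biregular graph with $|X|\le(1-\eps)|Y|$ and applicant degrees at least $C(\eps)\ln|X|$ is saturating for almost all preferences. It need not be random or an expander.

Next, take sets $X_1,Y_1,X_2,Y_2$ of sizes $4n,8n,n,2n$, and let $1\le d=o(n)$. Join $X_i$ to $Y_i$ by any biregular graph with degree $2d$ on $X_i$ and $d$ on $Y_i$. Then add all edges between $X_1$ and $Y_2$. Every $S\subseteq X$ has $|N(S)|\ge2|S|$. The solution of \eqref{scale} is constant on each of the four sets, and satisfies
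\[
\frac1{p_1}=1+2\sigma(dq_1+nq_2),\qquad \frac1{p_2}=1+2\sigma dq_2,
\]
\[
1=q_1+dp_1q_1=q_2+dp_2q_2+4np_1q_2 .
\]
Let $\frac34\le\sigma\le\frac43$. Then $dp_iq_i\le\frac23$, so $q_1\ge\frac13$ and $\frac13-q_2\le4np_1q_2\le1$. These force $q_2=\Theta(d/n)$. The margins are therefore $\Theta(d)$ on $X_1$ and $\Theta(d^2/n)$ on $X_2$.

Hence, in $\M(1,1)$, a given member of $X_2$ is unmatched with high probability if $d=o(\sqrt n)$, and matched with high probability if $d/\sqrt n\to\infty$. In $\M(1,\frac12)$ the threshold for saturation has order $\sqrt{n\ln n}$. Saturation holds with high probability above a large multiple of this value, and by Lemma \ref{lower} it fails with high probability if $d=o(\sqrt{n\ln n})$.

Finally, the slack in Theorem \ref{main}(ii) cannot be dropped. The complete bipartite graph with $n+1$ applicants and $n$ positions has $\lambda_x(1)=\sqrt{n+1}-1$, and it has no $X$-saturating matching.

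\subsection{Nearly perfect matchings}

If we allow a vanishing fraction of applicants to stay unmatched, no slack is needed. When $|X|=|Y|$ and $a<1$, the next theorem characterizes the graphs whose SMs are nearly perfect.

\begin{theorem}\label{near}
Fix $a\in(0,1)$. For any sequence of bipartite graphs, the expected number of unmatched applicants in $\M(1,a)$ is $o(|X|)$ if and only if
\[
\sum_{x\in X}\frac1{1+\lambda_x(1)}=o(|X|).
\]
The ``if'' direction also holds for $a=1$.
\end{theorem}
\begin{proof}
Write $p(\sigma),q(\sigma)$ for the solution of \eqref{scale}, so that the sum is $\sum_xp_x(1)$. Fix a small $\eps$.

Suppose the sum is $o(|X|)$. Keep each applicant with probability $1-\eps$. Lemma \ref{cavity} applies with $u=p(1)/(1-\eps)$ and $w=q(1)$, so on average $o(|X|)$ of the kept applicants are unmatched. By Lemma \ref{options}, every matched position stays matched when the other applicants return. So on average at most $\eps|X|+o(|X|)$ applicants are unmatched in the full market, and $\eps$ is arbitrary.

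Conversely, suppose that on average $o(|X|)$ applicants are unmatched, and put $\sigma=1/(1-\eps)$. Theorem \ref{main}(iii) gives $\sum_xe^{-C\lambda_x(\sigma)}=o(|X|)$, and hence $\sum_xp_x(\sigma)=o(|X|)$. By \eqref{scale} and Lemma \ref{compare},
\[
\sum_x(1-p_x(\sigma))=\sigma\sum_y(1-q_y(\sigma))\le\sigma\sum_y(1-q_y(1))=\sigma\sum_x(1-p_x(1)).
\]
So $\sum_xp_x(1)\le\eps|X|+o(|X|)$, and again $\eps$ is arbitrary.
\end{proof}

\subsection{Matching with compatibility constraints}

\citet{mp} model a residency match in which each position requires one language and some students speak two. In the general form given by \citet{maaz}, $Y$ is split into nonempty classes $B_1,\dots,B_m$, and $X$ is covered by sets $A_1,\dots,A_m$ that may overlap. Every member of $A_i$ is adjacent to every member of $B_i$.

Assume that each class has an applicant who belongs to no other class. \citet{maaz} shows that saturation for all preferences then needs $|B_i|\ge|A_i|$ for each $i$, so a bilingual student must be provided for twice. For almost all preferences, Hall's condition with a little room is enough.

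\begin{theorem}\label{classes}
For all $m$ and $\eps\in(0,\frac12]$ there is a $C'$ with the following property. Suppose that a market with $m$ classes has $|S|\le(1-\eps)|N(S)|$ for all $S\subseteq X$, and let $b=\min_i|B_i|$. Then the SMs are $X$-saturating for all but a fraction $C'e^{-b/C'}$ of preference instances.
\end{theorem}
\begin{proof}
Let $(p,q)$ solve \eqref{scale} for $\sigma=1-\eps/2$. Positions in one class have the same neighbors, so $q$ takes a single value $q_i$ on $B_i$. Order the classes so that $q_1\le\dots\le q_m$, and put $q_{m+1}=1$. By the max-flow min-cut theorem there are $f_{xi}\ge0$, vanishing unless $x\in A_i$, with $\sum_if_{xi}=1$ and $\sum_xf_{xi}\le(1-\eps)|B_i|$.

Fix $j$ and let $T=B_1\cup\dots\cup B_j$. Since $1-q_y=q_y\,p(N(y))$,
\[
(1-q_j)|T|\le\sum_xp_x\,q(N(x)\cap T)\le\frac1\sigma\sum_{x,i}f_{xi}\frac{q(N(x)\cap T)}{q(N(x))}.
\]
For $i\le j$ we bound the ratio by $1$. For $i>j$ and $x\in A_i$ we bound it by $|T|q_j/(|B_i|q_{j+1})$. As $(1-\eps)/\sigma\le1-\eps/2$, we obtain
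\[
1-q_j\le\Big(1-\frac\eps2\Big)\Big(1+(m-j)\frac{q_j}{q_{j+1}}\Big).
\]
This gives $q_j\ge\eps q_{j+1}/(2m)$ for every $j$. Hence $\lambda_x(\sigma)\ge\sigma(\eps/2m)^m\deg(x)$ for every $x$.

Applicants of degree $d$ are adjacent only to classes of size at most $d$. By Hall's condition there are at most $md$ of them. Every degree is at least $b$, so summing the bound of Theorem \ref{main}(ii) over $d\ge b$ finishes the proof.
\end{proof}

For example, take $n$ students who speak only English, $n$ who speak only French and $n$ who speak both. Saturation for all preferences needs $2n$ positions in each language. With $1.51n$ positions in each, the fraction of preference instances that leave anyone unmatched is exponentially small in $n$.

\end{document}
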